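# Lifted Feasible-Set Reshaping with Logarithmically Many Rows for Optimization-Based Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feasible-set reshaping replaces the state-dependent constraints of a controller by a system with a constant matrix. This paper asks how many rows that matrix needs when auxiliary variables are allowed. We consider $m$ constraints on $n$ inputs, with Lipschitz data on a compact state set. The reshaped set must retain a given Lipschitz feasible input, and every input within unit distance of it that is feasible with margin $\varepsilon$. Without auxiliary variables, one affine constraint can require $(2\varepsilon)^{-(n-1)}$ rows. With them, $(2+o(1))mn\log_2(1/\varepsilon)$ rows suffice for affine constraints as $\varepsilon\to0$. For $n\ge3$, some affine constraints depending smoothly on a scalar state require $(1-o(1))m(n-1)\log_2(1/\varepsilon)$ rows. The factor $m$ is caused by degeneracy: if at most $s$ affine constraints are ever active together, the coefficient of the logarithm drops to $O(s\log(m+1))$ for fixed state and input dimensions. Logarithmically many rows also suffice for convex quadratic constraints, with a controller whose Lipschitz constant is $O(1/\varepsilon)$. In the worst case, no constant matrix of any size improves this order.

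## 1. Introduction

Safety-critical controllers often project a primary input onto a state-dependent set of admissible inputs (Ames et al., 2017). The solution of this quadratic program (QP) need not be Lipschitz in the state when the linear independence constraint qualification (LICQ) fails (Mestres et al., 2025).

Feasible-set reshaping addresses this by shrinking the admissible set to a polyhedron with a constant matrix. Wu et al. (2023) developed the method for half-spaces, and Wu et al. (2025) extended it to convex quadratic constraints. Agrawal et al. (2025) use an inscribed ball instead. The reshaping theorems guarantee feasibility and Lipschitz continuity, but do not relate the size of the matrix to the part of the admissible set that is lost. For a small loss, the required size can be exponential in the number of inputs (Example 1).

Auxiliary variables are a standard way to shorten polyhedral descriptions. The closest result is that of Ben-Tal and Nemirovski (2001), who approximate a fixed second-order cone with logarithmically many inequalities and prove this optimal. Lower bounds for a single set do not settle our question. A set given by $m$ affine constraints needs only $m$ rows at each state, and the difficulty is that one matrix must serve all states. In control, Hempel et al. (2015) represent a given piecewise affine function by a parametric program with auxiliary variables. Houska et al. (2026) construct polytopic templates with fixed normals that approximate all compact convex sets.

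This paper determines the cost of accuracy in reshaping with auxiliary variables. For affine constraints and $n\ge3$, the worst-case number of rows per bit of accuracy lies between $m(n-1)$ and $2mn$ (Theorems 1 and 2). The upper bound adapts the construction of Ben-Tal and Nemirovski. The lower bound holds even when the matrix is designed for the given plant. We then show that the best worst-case Lipschitz constant has order $1/\varepsilon$, and attain it with logarithmically many rows, also for quadratic constraints (Theorem 3). Finally, we show that affine constraints can share the rows that provide accuracy. In fixed dimensions, and up to a factor $\log(m+1)$, the worst-case cost per bit is the number of constraints that can be active together (Theorem 4).

**Preliminaries and Notations.** We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $|\cdot|_1$, $|\cdot|_\infty$ for the sum and maximum norms. The closed unit ball is $\mathbb B$, and $[v]_j$ is the $j$-th entry of $v$. The projection onto a closed convex set $\mathcal C$ is $\Pi_{\mathcal C}$. Both $\Pi_{\mathcal C}$ and $I-\Pi_{\mathcal C}$ are nonexpansive. An inequality containing $\pm$ stands for two rows.

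## 2. Problem Formulation

Following Wu et al. (2025), let the admissible inputs at the state $x\in\mathcal X\subseteq\mathbb R^{n_x}$ be
$$
\mathcal U(x)=\{u\in\mathbb R^n: g_i(x,u)\le0,\ i=1,\dots,m\},\qquad g_i(x,u)=\tfrac12u^TP_i(x)u+q_i^T(x)u+r_i(x),
$$
where $n\ge2$ and each $P_i(x)$ is positive semidefinite. The constraints are *affine* if all $P_i$ vanish. The following assumption is in force throughout.

**Assumption 1.** The set $\mathcal X$ is compact. The functions $P_i,q_i,r_i$ are Lipschitz with constant $K>0$ with respect to $|\cdot|_\infty$ on $\mathcal X$, and satisfy $|P_i|\le1$, $|q_i|\le1$ and $r_i\le0$.

**Remark 1.** The condition $r_i\le0$ means that $u=0$ is feasible. If the data are Lipschitz and a Lipschitz feasible input $u_s(x)$ is known, this normalization follows by using $u-u_s(x)$ as the variable and scaling the constraints.

For $0<\varepsilon\le1/2$, the inputs to be retained are
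$$
\mathcal U^\varepsilon(x)=\{u\in\mathbb B: g_i(x,u)\le-\varepsilon,\ i=1,\dots,m\}.
$$
An *$\varepsilon$-reshaping with $n_l$ rows* consists of constant matrices $A_L,B_L$ and a function $b_L:\mathcal X\to\mathbb R^{n_l}$ such that
$$
\mathcal U_L(x)=\{u: A_Lu+B_Ly\le b_L(x)\text{ for some }y\}\tag{1}
$$
satisfies
$$
\{0\}\cup\mathcal U^\varepsilon(x)\subseteq\mathcal U_L(x)\subseteq\mathcal U(x),\qquad\forall x\in\mathcal X.\tag{2}
$$
It is called *Lipschitz* if $b_L$ is Lipschitz. Given a primary input $u_c$, the controller is
$$
\rho_L(x,u_c)=\operatorname*{argmin}_{u\in\mathcal U_L(x)}|u-u_c|^2.
$$
This is a QP in $(u,y)$ whose matrices do not depend on $x$. We seek the smallest $n_l$ and the smallest Lipschitz constant of $\rho_L$.

The reshaped sets of Wu et al. (2025) have the form (1) without $y$. The following example shows what that restriction costs.

**Example 1.** Let $\mathcal X$ be the unit sphere of $\mathbb R^n$, let $g_1(x,u)=x^Tu$, and consider an $\varepsilon$-reshaping without auxiliary variables. By (2), the origin is a boundary point of $\mathcal U_L(x)$, so some nonzero row $\ell^T$ is active there. Scale it to unit length. If $\ell\ne x$, the unit vector $w=(\ell-x)/|\ell-x|$ violates this row. Hence $w\notin\mathcal U^\varepsilon(x)$, which means $x^Tw=-|\ell-x|/2>-\varepsilon$.

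Thus the caps of chordal radius $2\varepsilon$ around the normalized rows cover the sphere. Each covers a fraction at most $(2\varepsilon)^{n-1}$, so
$$
n_l\ge(2\varepsilon)^{-(n-1)}.\tag{3}
$$

## 3. The Lifted Reshaping Technique

The lifted systems below need not satisfy LICQ, and the optimal $y$ need not be unique. Neither property is needed for Lipschitz continuity, by the following standard fact about polyhedral maps (Robinson, 1981).

**Proposition 1.** For every Lipschitz $\varepsilon$-reshaping, $\rho_L$ is Lipschitz on $\mathcal X\times\mathbb R^n$.

A short proof is recalled in Appendix A.1.

### 3.1 Moving the Constraint Normals to the Right-Hand Side

The product $\alpha v$ is the derivative of $t^2/2$ at $\alpha$ in the direction $v$. In a difference quotient, $\alpha$ appears only as a shift. We apply this observation to a polyhedral parabola obtained by repeated folding, as in Ben-Tal and Nemirovski (2001), Yarotsky (2017) and Beach et al. (2022).

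For an integer $k\ge1$, put $\delta=2^{-k}$ and
$$
t_0=t,\qquad t_l=|t_{l-1}|-2^{-l},\qquad S(t)=\sum_{l=1}^k2^{-l}t_l.\tag{4}
$$
For $i\le m$, $j\le n$ and $2\le l\le k$, impose
$$
\begin{aligned}
&y_{ij1}\ge\pm\big([q_i(x)]_j+\delta[u]_j\big)-\tfrac12,\qquad y_{ijl}\ge\pm y_{ij,l-1}-2^{-l},\qquad y_j\ge\pm[u]_j,\\
&\sum_{j=1}^n\Big(\sum_{l=1}^k2^{-l}y_{ijl}+\delta^2y_j\Big)\le\sum_{j=1}^nS([q_i(x)]_j)-\delta r_i(x).
\end{aligned}\tag{5}
$$

**Theorem 1.** Let the constraints be affine, and let $k=\lceil\log_2(3\sqrt n/\varepsilon)\rceil$. Then (5) is a Lipschitz $\varepsilon$-reshaping with
$$
n_l=2mnk+2n+m.\tag{6}
$$
Its matrices depend only on $n$, $m$ and $\varepsilon$.

The proof is given in Appendix A.2.

### 3.2 A Lower Bound on the Number of Rows

The next theorem shows that the leading coefficient in (6) is optimal within a factor $2n/(n-1)\le3$.

**Theorem 2.** Let $n\ge3$ and $m\ge1$. There are affine constraints satisfying Assumption 1, with $\mathcal X=[0,1]$, $r_i=0$ and $q_i\in C^\infty$, for which every $\varepsilon$-reshaping has
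$$
n_l\ge m(n-1)\log_2(1/\varepsilon)-O\big(\sqrt{\log(1/\varepsilon)}\big)\qquad(\varepsilon\to0).
$$
The implied constant depends on $m$ and $n$. The matrices may have arbitrary real entries chosen for these constraints, and $b_L$ may be discontinuous.

When all constraints are active at the origin, the set of lifted rows active there must encode all $m$ normals. A matrix has only $2^{n_l}$ sets of rows, a count in the spirit of Goemans (2015). To exclude matrices designed for the plant, we also count the matrices, as Rothvoß (2013) does for extensions of $0/1$ polytopes, here using sign patterns. The proof is given in Appendix A.3.

### 3.3 Quadratic Constraints and the Lipschitz Constant

Proposition 1 gives no useful constant. To obtain one, we interpolate between frozen sets by Minkowski combinations, a classical device for set-valued maps (Vitale, 1979).

Call a pair of matrices $(A,B)$ a *local model of radius $h$* if, for each $z\in\mathcal X$, some vector $\beta_z$ makes the set $\mathcal F_z=\{u:Au+By\le\beta_z\text{ for some }y\}$ satisfy
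$$
\{0\}\cup\mathcal U^\varepsilon(x)\subseteq\mathcal F_z\subseteq\mathcal U(x)\cap[-1,1]^n\tag{7}
$$
for all $x\in\mathcal X$ with $|x-z|_\infty\le h$. No continuity of $\beta_z$ is required.

**Proposition 2.** A local model of radius $h$ with $N$ rows yields a Lipschitz $\varepsilon$-reshaping with $(n_x+1)N$ rows, for which
$$
|\rho_L(x,u_c)-\rho_L(x',u_c')|\le|u_c-u_c'|+\frac{4\sqrt n}{h}|x-x'|_1 .
$$

The proof is given in Appendix A.4.

**Theorem 3.** The following properties hold.

- **An upper bound:** Under Assumption 1, there is a Lipschitz $\varepsilon$-reshaping with $O(n_xmn^2\log(n/\varepsilon))$ rows such that, for all $x,x'\in\mathcal X$ and $u_c,u_c'\in\mathbb R^n$,
$$
|\rho_L(x,u_c)-\rho_L(x',u_c')|\le|u_c-u_c'|+\frac{80nK}{\varepsilon}|x-x'|_1.\tag{8}
$$
For affine constraints, $O(n_xmn\log(n/\varepsilon))$ rows suffice. The implied constants are absolute.
- **A lower bound:** Let $n=2$, $m=1$, $\mathcal X=[-1,1]$ and $g_1(x,u)=(x[u]_1+[u]_2)/2$. Let $\varepsilon\le1/32$, and consider any $\varepsilon$-reshaping. If $\rho_L(\cdot,u_c)$ is $L$-Lipschitz for every $u_c\in\mathbb B$, then $L\ge1/(32\varepsilon)$.

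The proof is given in Appendix A.5.

**Remark 2.** In the lower bound, the original QP satisfies LICQ, and its solution is $1$-Lipschitz in $x$ for $u_c\in\mathbb B$. The factor $1/\varepsilon$ is therefore due entirely to keeping the matrix constant.

### 3.4 Sharing Rows among the Constraints

In the preceding constructions, each constraint has its own block of $O(\log(1/\varepsilon))$ rows. To share a block, a constraint must pass its normal to that block through a bounded number of variables, with bounded sensitivity. The following proposition achieves this. It stores digits in a Cantor set, an encoding used by Siegelmann and Sontag (1995).

Let $\mathcal D_k$ be the set of numbers $\sum_{l=1}^k\sigma_l2^{-l}$ with $\sigma_l\in\{-1,1\}$. Every point of $[-1,1]$ is within $2^{-k}$ of $\mathcal D_k$.

**Proposition 3.** For every $k\ge1$, there is a convex, positively homogeneous function $\Gamma:\mathbb R^{5n+1}\to\mathbb R$ with the following properties.

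- **Size:** Its epigraph is the projection of a polyhedron with $16nk+1$ rows.
- **Sensitivity:** $|\Gamma(w)-\Gamma(w')|\le15n|w-w'|_1$ for all $w,w'$.
- **Encoding:** For every $q\in\mathcal D_{4k}^n$, some $c\in[-1,1]^{4n}$ satisfies $\Gamma(u,c,1)=\Gamma(0,c,1)+q^Tu$ for all $u\in[-1,1]^n$.

The proof is given in Appendix A.6.

We connect the constraints to a few copies of $\Gamma$ so that, at each feasible input, every nearly active constraint has a copy to itself. The connections form a superimposed code (Kautz and Singleton, 1964). Related random coverings appear in Fiorini et al. (2013).

**Theorem 4.** Let the constraints be affine. Suppose that, for every $x\in\mathcal X$, at most $s\ge1$ of them are active at any point of $\mathcal U(x)\cap\mathbb B$. Put $R=\lceil3s(n+1)\ln(m+1)\rceil$. There are constants $\varepsilon_0>0$ and $C_0$, depending on the constraints, such that each $\varepsilon\le\varepsilon_0$ admits a Lipschitz $\varepsilon$-reshaping satisfying (8), with
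$$
n_l\le4n(n_x+1)R\log_2(1/\varepsilon)+C_0.\tag{9}
$$

The proof is given in Appendix A.7.

If the original constraints satisfy LICQ on $\mathcal U(x)\cap\mathbb B$, one can take $s=n$. For $n\ge3$ and $s\le m$, the worst-case coefficient is at least $s(n-1)$: apply Theorem 2 with $s$ constraints and add $m-s$ constraints that are never active. Thus, for fixed $n$ and $n_x$, the coefficient in (9) is optimal within a factor $O(\log(m+1))$.

**Example 2.** Replace affine constraints $g_i\le0$ by $g_i\le\theta_i$, with constants $\theta_i\ge0$. For any $n+n_x+1$ indices, the locally Lipschitz map $(x,u)\mapsto(g_i(x,u))_i$ has an image of measure zero. Hence Theorem 4 applies with $s=n+n_x$ for almost every $\theta$.

In particular, the constraints of Theorem 2 cost at least $m(n-1)$ rows per bit, but almost every such relaxation of them, however small, costs only $O(n^3\log(m+1))$. The constants $\varepsilon_0$ and $C_0$ depend on $\theta$.

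## 4. Numerical Comparison

The table evaluates (3) and (6). The lower bound (3) concerns a single half-space whose normal ranges over the sphere. The count (6) covers any $m$ affine constraints satisfying Assumption 1.

| $n$ | $m$ | $\varepsilon$ | Rows needed without lifting | Rows used by (5) |
|---|---|---|---|---|
| 2 | 2 | $10^{-2}$ | $\ge50$ | 78 |
| 2 | 2 | $10^{-4}$ | $\ge5000$ | 134 |
| 3 | 10 | $10^{-2}$ | $\ge2500$ | 616 |
| 6 | 10 | $10^{-2}$ | $\ge3.1\times10^{8}$ | 1222 |
| 6 | 10 | $10^{-4}$ | $\ge3.1\times10^{18}$ | 2062 |

These figures compare sizes only. System (5) has coefficients as small as $\delta^2$, and we have not studied its behavior in numerical solvers.

## 5. Conclusion

Auxiliary variables reduce the size of constant-matrix reshaping from a power of $1/\varepsilon$ to its logarithm, and this is compatible with the best worst-case Lipschitz order $1/\varepsilon$. For affine constraints and $n\ge3$, the worst-case cost is $\Theta(mn)$ rows per bit. It becomes logarithmic in $m$ when the dimensions and the number of simultaneously active constraints are bounded. We have not determined the exact leading constant, the optimal dependence on $n$ for quadratic constraints, or whether the factor $\log(m+1)$ in Theorem 4 is necessary.

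## Appendix A. Proofs

### A.1 Proof of Proposition 1

Regard the unique optimal $u$ as a function of $(b,u_c)$, where $b$ ranges over the convex set of feasible right-hand sides. For each complementarity pattern, the optimality conditions are linear equations and inequalities. Projecting out $y$ and the multipliers shows that the graph of this function is a finite union of polyhedra. By uniqueness, each of them is the graph of an affine map on a closed polyhedron.

Every segment in the domain therefore splits into finitely many subsegments, on each of which one of these affine maps applies. The largest of their Lipschitz constants is then a global one. Composition with $b_L$ proves the claim. ∎

### A.2 Proof of Theorem 1

**Elimination of $y$.** The value $S(t)$ is the minimum of $\sum_l2^{-l}t_l$ subject to $t_0=t$ and $t_l\ge|t_{l-1}|-2^{-l}$. To see this, argue backwards from $l=k$. If equality is used after level $l$, the sum of the later terms is Lipschitz in $t_l$ with constant $\sum_{l<j\le k}2^{-j}<2^{-l}$. So the smallest admissible $t_l$ is optimal.

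In particular, $S$ is convex and $1$-Lipschitz, and $b_L$ is Lipschitz. Moreover, (5) is solvable in $y$ exactly when, for all $i$,
$$
\bar g_i(x,u):=\sum_{j=1}^n\frac{S([q_i(x)]_j+\delta[u]_j)-S([q_i(x)]_j)}{\delta}+\delta|u|_1+r_i(x)\le0 .
$$

**Accuracy.** Summing the identities $t_{l-1}^2=(t_l+2^{-l})^2$ gives
$$
2S(t)=t^2-t_k(t)^2-\sum_{l=1}^k4^{-l}.\tag{10}
$$
The function $t_k$ is $1$-Lipschitz on $\mathbb R$, and $|t_k|\le\delta$ on $[-1,1]$. For $|\alpha|\le1$ and $v\in\mathbb R$, put $\Delta=t_k(\alpha+\delta v)-t_k(\alpha)$. Then $|\Delta|\le\delta|v|$ and
$$
\frac{S(\alpha+\delta v)-S(\alpha)}{\delta}=\alpha v+\frac{\delta^2v^2-\Delta^2}{2\delta}-\frac{t_k(\alpha)\Delta}{\delta}.
$$
The second term lies in $[0,\delta v^2/2]$, and the third has modulus at most $\delta|v|$. Hence, for all $u\in\mathbb R^n$,
$$
g_i\le\bar g_i\le g_i+2\delta|u|_1+\tfrac12\delta|u|^2.
$$
The error vanishes at $u=0$ and is at most $3\sqrt n\,\delta\le\varepsilon$ on $\mathbb B$. This proves (2). Counting the rows of (5) gives (6). ∎

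### A.3 Proof of Theorem 2

Put $D=m(n-1)$. Implied constants in this proof depend on $m$ and $n$.

**A family of cones.** Write $u=(v,t)$ with $v\in\mathbb R^{n-1}$. Since $n\ge3$, we can fix distinct unit vectors $a_1,\dots,a_m\in\mathbb R^{n-1}$. For $p=(p_1,\dots,p_m)\in\mathbb R^D$, consider
$$
g_i=\tfrac12\big((a_i+p_i)^Tv-t\big).\tag{11}
$$
The feasible set is the cone $t\ge f_p(v)$, where $f_p(v)=\max_i(a_i+p_i)^Tv$. Choose $\varrho\in(0,1/12)$ so small that $|p|_\infty\le\varrho$ implies $|p_i|\le1/5$ and
$$
f_p(v)=(a_i+p_i)^Tv\quad\text{whenever }|v-a_i/4|\le\varrho .
$$
Let $\mathcal V$ consist of the points $a_i/4$ and $a_i/4+\varrho e_j$, where the $e_j$ are the coordinate vectors.

For large $k$, put $\varepsilon=2^{-k}$ and
$$
\mathcal G_k=(9\varepsilon/\varrho)\mathbb Z^D\cap\big[-2^{-\sqrt k},2^{-\sqrt k}\big]^D,\qquad N=\lfloor\log_2\#\mathcal G_k\rfloor-1.
$$
Thus $N=D(k-\sqrt k)+O(1)$. Say that a convex set *detects* $p\in\mathcal G_k$ if, for every $v\in\mathcal V$, it contains $(v,f_p(v)+2\varepsilon)$ and omits $(v,f_p(v)-2\varepsilon)$. Call all these points *test points*. They lie in $\mathbb B$.

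A convex set detects at most one $p$. Indeed, if it detects $p$ and $p'$, then $|f_p-f_{p'}|\le4\varepsilon$ on $\mathcal V$, since otherwise an omitted point would lie between two contained points. Subtracting the values at $a_i/4$ and $a_i/4+\varrho e_j$ gives $|p-p'|_\infty\le8\varepsilon/\varrho$, so $p=p'$.

**One matrix serves few cones.** For matrices $(A,B)$ with $N$ rows and a set $J$ of rows, define
$$
\mathcal T_J=\{u:A_Ju+B_Jy\le0\text{ for some }y\}.
$$
Let $\Sigma(A,B)$ be the set of $p\in\mathcal G_k$ detected by some $\mathcal T_J$. Then
$$
\#\Sigma(A,B)\le2^N\le\tfrac12\#\mathcal G_k.\tag{12}
$$
Suppose that some right-hand side gives a set $\mathcal U_L$ satisfying (2) for the constraints (11). Choose a feasible lift $(0,y^0)$ of the origin, and let $J$ be its set of active rows. Subtracting $(0,y^0)$ from any feasible point shows that $\mathcal U_L\subseteq\mathcal T_J$. Conversely, if $A_Ju+B_Jy\le0$, then $(\tau u,y^0+\tau y)$ is feasible for small $\tau>0$. Since $\mathcal U$ is a cone, this gives $\mathcal T_J\subseteq\mathcal U$. Therefore $\mathcal U^\varepsilon\subseteq\mathcal T_J\subseteq\mathcal U$, and $p\in\Sigma(A,B)$.

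**There are few sets $\Sigma(A,B)$.** Only the column space of $B$ matters, so we may assume that $B$ has $N$ columns. By Farkas' lemma, $u\notin\mathcal T_J$ exactly when some $\lambda\ge0$ supported in $J$ satisfies $B^T\lambda=0$ and $\lambda^TAu>0$. Taking $\lambda$ on an extreme ray, we may assume that its support is a minimal dependent set of rows of $B$. By Cramer's rule, up to a common factor, its entries are signed minors of $B$, and $\lambda^TAu$ is a signed minor of $[B,\,Au]$.

Consequently, $\Sigma(A,B)$ is determined by the signs of the minors of $[B,\,Au]$, as $u$ ranges over the test points. These are $M=2^{O(k)}$ polynomials of degree at most $N$ in $V=N(N+n)=O(k^2)$ variables. For $M\ge V\ge2$, such a family has at most $(50NM/V)^V$ sign patterns (Matoušek, 2002, Theorem 6.2.1). Hence there are $2^{O(k^3)}$ different sets $\Sigma(A,B)$.

Choose $k^4$ independent uniform points of $\mathcal G_k$. By (12), the probability that some $\Sigma(A,B)$ contains them all is at most $2^{O(k^3)-k^4}$. So, for every large $k$, there is a list of $k^4$ points contained in no $\Sigma(A,B)$.

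**The constraints.** For each large $k$, assign to each listed point an interval of length $k^{-6}$. Since $\sum_{k\ge2}k^{-2}<1$, all these intervals fit disjointly in $[0,1]$. On each interval, let $p(x)$ be the listed point multiplied by a rescaled copy of one smooth bump function. The bump takes values in $[0,1]$, is supported inside the interval, and equals $1$ at its midpoint. Put $p(x)=0$ elsewhere.

For each $j$, the part of $p$ belonging to $k$ has $C^j$ norm $O_j(2^{-\sqrt k}k^{6j})$. These norms are summable, so $p\in C^\infty$, and (11) satisfies Assumption 1.

Finally, let $2^{-k-1}<\varepsilon\le2^{-k}$ with $k$ large. An $\varepsilon$-reshaping is also a $2^{-k}$-reshaping. If it had at most $N$ rows, we could pad it with zero rows, and $\Sigma(A_L,B_L)$ would contain the whole $k$-th list. Hence $n_l>N$. ∎

### A.4 Proof of Proposition 2

**Construction.** Take the Freudenthal triangulation of $\mathbb R^{n_x}$ with vertices $(h/2)\zeta$, $\zeta\in\mathbb Z^{n_x}$. Each simplex is obtained from one vertex by increasing the coordinates one at a time. Color $\zeta$ by its coordinate sum modulo $n_x+1$. Every simplex then has exactly one vertex of each color.

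Let $\mu_\zeta$ be the piecewise affine hat functions. On a simplex, they are the successive differences in the list consisting of $1$, the sorted local coordinates, and $0$. Hence
$$
\sum_\zeta|\mu_\zeta(x)-\mu_\zeta(x')|\le\frac4h|x-x'|_1.\tag{13}
$$
Only finitely many $\mu_\zeta$ are nonzero somewhere on $\mathcal X$. For each of them, choose $z(\zeta)\in\mathcal X$ where it is positive. If $\mu_\zeta(x)>0$, then $|x-z(\zeta)|_\infty\le h$.

Use one copy of the local model for each color $c=0,\dots,n_x$:
$$
Au^c+By^c\le\sum_{\zeta\text{ of color }c}\mu_\zeta(x)\beta_{z(\zeta)}.
$$
Here $u^0$ stands for $u-\sum_{c\ge1}u^c$. This system has $(n_x+1)N$ rows and a Lipschitz right-hand side.

At any $x$, at most one term in each sum is nonzero. For $\mu>0$, the right-hand side $\mu\beta_z$ describes $\mu\mathcal F_z$. The zero right-hand side describes $\{0\}$, because $\mathcal F_z$ is nonempty and bounded. Thus
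$$
\mathcal U_L(x)=\sum_\zeta\mu_\zeta(x)\mathcal F_{z(\zeta)},
$$
and (2) follows from (7) and the convexity of $\mathcal U(x)$.

**Lipschitz continuity.** For compact convex sets $\mathcal C,\mathcal E$, we have $\Pi_{\mathcal C+\mathcal E}(u_c)=d+\Pi_{\mathcal C}(u_c-d)$ for some $d\in\mathcal E$. Therefore
$$
|\Pi_{\mathcal C+\mathcal E}(u_c)-\Pi_{\mathcal C}(u_c)|=|(I-\Pi_{\mathcal C})(u_c)-(I-\Pi_{\mathcal C})(u_c-d)|\le|d|.
$$
Take $\mathcal C=\sum_\zeta\min\{\mu_\zeta(x),\mu_\zeta(x')\}\mathcal F_{z(\zeta)}$, which is a Minkowski summand of both $\mathcal U_L(x)$ and $\mathcal U_L(x')$. Since each $\mathcal F_z$ lies in $\sqrt n\,\mathbb B$, two applications of the inequality give
$$
|\rho_L(x,u_c)-\rho_L(x',u_c)|\le\sqrt n\sum_\zeta|\mu_\zeta(x)-\mu_\zeta(x')|.
$$
The claim follows from (13) and nonexpansiveness in $u_c$. ∎

### A.5 Proof of Theorem 3

**An upper bound.** Put
$$
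\eta=\frac{\varepsilon}{5\sqrt n},\qquad h=\frac{\eta}{4K},\qquad k=\lceil\log_2(5n^2/\eta)\rceil .
$$
We construct a local model of radius $h$. With $S$ from (4), let $Q(v)=n^2(S(v/n)-S(0))$. This function is even and convex, and $Q(0)=0$. Since $|t_k(0)|=2^{-k}$, identity (10) gives
$$
0\le Q(v)-v^2/2\le n^24^{-k}/2\le\eta/n\qquad(|v|\le n).
$$
For $z\in\mathcal X$, round the entries of $q_i(z)$ and $P_i(z)^{1/2}$ to $\mathcal D_k$, obtaining $\hat q_i$ and $\hat C_i$. On $[-1,1]^n$, define
$$
\tilde g_i(u)=\sum_{j=1}^nQ([\hat C_iu]_j)+\hat q_i^Tu+\eta|u|_1+\min\{r_i(z)+\eta,0\}.\tag{14}
$$
For affine constraints, take $\hat C_i=0$ and omit the first sum.

Let $x\in\mathcal X$ satisfy $|x-z|_\infty\le h$, and let $u\in[-1,1]^n$. Then $|u|^2\le|u|_1$ and $|[\hat C_iu]_j|\le n$. There are three further errors to account for.

- Replacing $x$ by $z$ changes the nonconstant part of $g_i$ by at most $\frac32Kh|u|_1=\frac38\eta|u|_1$.
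- Since $|\hat C_i^T\hat C_i-P_i(z)|\le3n2^{-k}$, rounding changes it by at most $(1+\frac32n)2^{-k}|u|_1\le\frac12\eta|u|_1$.
- The constant term of (14) lies in $[r_i(x),r_i(x)+2\eta]$.

Together these give
$$
g_i(x,u)\le\tilde g_i(u)\le g_i(x,u)+2\eta|u|_1+3\eta.\tag{15}
$$
The error is at most $\varepsilon$ on $\mathbb B$, and $\tilde g_i(0)\le0$. So $\mathcal F_z=\{u\in[-1,1]^n:\tilde g_i(u)\le0\ \forall i\}$ satisfies (7).

It remains to describe $\mathcal F_z$ with constant matrices. For $|v|\le1$ and $\sigma_l\in\{-1,1\}$,
$$
\Big(\sum_{l=1}^k\sigma_l2^{-l}\Big)v=\sum_{l=1}^k2^{-l}\big(|v+\sigma_l|-1\big).\tag{16}
$$
Thus, on the box, the epigraph of a linear form with coefficients in $\mathcal D_k$ takes $O(nk)$ rows, with the digits appearing only on the right-hand side. Apply this to $\hat q_i^Tu$ and to new variables $v_{ij}\ge\pm[\hat C_iu]_j$. The epigraph of $Q(v_{ij})$ takes $O(k)$ rows by Appendix A.2. Since $Q$ is nondecreasing on $[0,\infty)$, the description is exact.

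The total is $O(mn^2k)$ rows, or $O(mnk)$ in the affine case. Proposition 2 now gives the stated sizes and (8), because $4\sqrt n/h=80nK/\varepsilon$.

**A lower bound.** By Fourier–Motzkin elimination, $\mathcal U_L(x)=\{u:\bar Au\le\bar b(x)\}$ with a constant matrix $\bar A$. Choose $\xi$ with $0<|\xi|<1/2$ such that $c=(\xi,1)$ is parallel to no nonzero row of $\bar A$. Put $\mathcal Q=[-\frac12,\frac12]^2$. Then $c^Tu$ has a unique maximizer $v(x)$ on $\mathcal U_L(x)\cap\mathcal Q$.

This maximizer is continuous. Indeed, if $u\in\mathcal U_L(x)\cap\mathcal Q$, then $\rho_L(x',u)$ is within $L|x-x'|$ of $u$. Dividing it by $1+2L|x-x'|$ gives a point of $\mathcal U_L(x')\cap\mathcal Q$. So these sets are Hausdorff continuous in $x$, and uniqueness implies the continuity of $v$.

Let $|x-\xi|\le8\varepsilon$, so that $|x|\le3/4$. The two points with $[u]_1=\pm\frac12$ and $[u]_2=-x[u]_1-2\varepsilon$ belong to $\mathcal U^\varepsilon(x)\cap\mathcal Q$. Using also $v(x)\in\mathcal U(x)$, we obtain
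$$
(\xi-x)[v(x)]_1\ge c^Tv(x)\ge\tfrac12|\xi-x|-2\varepsilon .
$$
Hence $[v]_1\ge1/4$ at $x=\xi-8\varepsilon$, and $[v]_1\le-1/4$ at $x=\xi+8\varepsilon$. There is therefore a closed interval $\mathcal J$ of length at most $16\varepsilon$ on which $[v]_1$ passes from $1/4$ to $-1/4$ while staying between these values. On $\mathcal J$, the inequalities $c^Tv\ge0$ and $g_1(x,v)\le0$ give $|[v]_2|\le1/4$. So $v$ is interior to $\mathcal Q$ there.

Whenever $v(x')$ is interior to $\mathcal Q$, the vector $c$ lies in the normal cone of $\mathcal U_L(x')$ at $v(x')$. That cone is generated by rows of $\bar A$, so $c$ lies in its interior. There are only finitely many such cones, and hence they all contain one fixed ball around $c$.

Fix $x\in\mathcal J$ and put $u_c=v(x)+c/4\in\mathbb B$. For $x'$ near $x$, the vector $u_c-v(x')$ lies in the normal cone at $v(x')$, so $\rho_L(x',u_c)=v(x')$. Thus $v$ is locally $L$-Lipschitz on $\mathcal J$, and therefore $L$-Lipschitz on $\mathcal J$. It follows that $1/2\le16\varepsilon L$. ∎

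### A.6 Proof of Proposition 3

For real numbers $v,c,a$, define
$$
t_0=c,\qquad t_l=3|t_{l-1}|-2a,\qquad G(v,c,a)=\sum_{l=1}^k16^{-l}\big(|3t_{l-1}+v|+t_l\big).
$$
For $u\in\mathbb R^n$, $c\in\mathbb R^{4n}$ and $a\in\mathbb R$, put
$$
\Gamma(u,c,a)=\sum_{j=1}^n\sum_{d=0}^32^dG([u]_j,c_{jd},a).
$$
Both functions are positively homogeneous.

**Size and convexity.** Consider minimizing $\sum_l16^{-l}(y_l+t_l)$, with $t_0=c$, subject to the $4k$ rows
$$
t_l\ge\pm3t_{l-1}-2a,\qquad y_l\ge\pm(3t_{l-1}+v).
$$
If the smallest admissible values are used after level $l$, the sum of the later terms is Lipschitz in $t_l$ with constant at most
$$
\sum_{j\ge1}16^{-l-j}\cdot2\cdot3^j=\tfrac6{13}16^{-l}<16^{-l}.
$$
By backward induction, the minimum equals $G(v,c,a)$. So $G$ is convex, and the epigraph of $\Gamma$ takes $4n\cdot4k+1$ rows.

**Sensitivity.** Changing $(c,a)$ by $(\Delta c,\Delta a)$ changes $t_l$ by at most $3^l|\Delta c|+(3^l-1)|\Delta a|$. Hence
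$$
|\Delta G|\le\tfrac6{13}(|\Delta c|+|\Delta a|)+\tfrac1{15}|\Delta v|.
$$
The weights in $\Gamma$ sum to $15n$, which gives the stated bound.

**Encoding.** Given signs $\sigma_1,\dots,\sigma_k$, set $t_k=1$ and $t_{l-1}=\sigma_l(t_l+2)/3$. This is the sequence generated by $c=t_0$ and $a=1$, and $\sigma_lt_{l-1}\in[\frac13,1]$. For $|v|\le1$, it follows that $|3t_{l-1}+v|=3|t_{l-1}|+\sigma_lv$. Therefore
$$
G(v,c,1)=G(0,c,1)+v\sum_{l=1}^k\sigma_l16^{-l}.
$$
The numbers $2^d16^{-l}$, for $0\le d\le3$ and $1\le l\le k$, are exactly $2^{-1},\dots,2^{-4k}$. Choosing each $c_{jd}$ to encode the corresponding digits of $[q]_j$ completes the proof. ∎

### A.7 Proof of Theorem 4

By compactness, there is $\gamma\in(0,1]$ such that
$$
I(z,u)=\{i:g_i(z,u)>-\gamma\}
$$
has at most $s$ elements whenever $z\in\mathcal X$ and $u\in\mathcal U(z)\cap\mathbb B$. Otherwise, a limit of such pairs with $\gamma\to0$ would have $s+1$ active constraints.

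Let $\varepsilon\le\varepsilon_0:=\gamma/2$, and take $\eta,h,k$ as in Appendix A.5. We construct a local model of radius $h$. Fix $z\in\mathcal X$.

**Assigning the shared blocks.** Let $\mathcal I$ be the family of sets $I(z,u)$ with $u\in\mathcal U(z)\cap\mathbb B$. These are membership patterns of $m$ half-spaces in $\mathbb R^n$, so
$$
\#\mathcal I\le\sum_{j\le n}\binom mj\le(m+1)^n.
$$
Choose $\phi_{il}\in\{0,1\}$ independently for $i\le m$ and $l\le R$, each equal to $1$ with probability $1/s$. For $i\in I\in\mathcal I$, call $l$ *private* for $(i,I)$ if $\phi_{il}=1$ and $\phi_{i'l}=0$ for all other $i'\in I$.

A given $l$ is private with probability at least $1/(3s)$. The probability that some pair has no private index is thus at most $m(m+1)^ne^{-R/(3s)}<1$. Fix a choice of $\phi$ for which every pair has one.

**The system.** Choose a positive integer $k_0$, independent of $z$ and $\varepsilon$, such that $\kappa=2^{-k_0}$ satisfies
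$$
180n^2(s+1)\kappa\le\gamma/2.\tag{17}
$$
Put $k_1=\lceil k/4\rceil$, and use (14) with $q_i(z)$ rounded to $k_0+4k_1\ge k$ digits. Estimate (15) remains valid. Split the rounded normal as
$$
\hat q_i=q_i'+\kappa q_i'',\qquad q_i'\in\mathcal D_{k_0}^n,\quad q_i''\in\mathcal D_{4k_1}^n .
$$
Let $\Gamma$ be given by Proposition 3 with parameter $k_1$. Let $c_i$ encode $q_i''$, and write $w_i(u)=(u,c_i,1)$. On the box, $|w_i(u)|_1\le6n$.

Introduce shared variables $w^l\in\mathbb R^{5n+1}$ and $\tau_l\ge\Gamma(w^l)$ for $l\le R$, and put
$$
E_i=\sum_l\phi_{il}\tau_l+15n\Big|w_i(u)-\sum_l\phi_{il}w^l\Big|_1-\Gamma(0,c_i,1).
$$
Define $\mathcal F_z$ by $u\in[-1,1]^n$ and
$$
q_i'^Tu+\kappa E_i+\eta|u|_1+\min\{r_i(z)+\eta,0\}\le0,\qquad i=1,\dots,m.\tag{18}
$$
We also require every entry of $(w^l,\tau_l)$ to have modulus at most $M=90n^2$. The left side of (18) equals $\tilde g_i(u)+\kappa(E_i-q_i''^Tu)$.

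All dependence on $z$ can be placed on the right-hand side. For $q_i'^Tu$, use (16). The codes $c_i$ enter only as shifts. A product $v'=\phi v$ with $\phi\in\{0,1\}$ and $|v|\le M$ is described by four rows (Glover, 1975):
$$
\pm(v'-v)\le M(1-\phi),\qquad\pm v'\le M\phi.
$$
The $R$ epigraphs of $\Gamma$ take $R(16nk_1+1)$ rows. Everything else takes $O(mn(k_0+R))$ rows, independently of $\varepsilon$.

**Constraint satisfaction.** Convexity and homogeneity make $\Gamma$ subadditive. Together with its sensitivity bound, this gives
$$
E_i\ge\Gamma(w_i(u))-\Gamma(0,c_i,1)=q_i''^Tu .
$$
So (18) implies $\tilde g_i(u)\le0$. By (15), the right inclusion in (7) holds.

**Retained inputs.** Let $u\in\{0\}\cup\mathcal U^\varepsilon(x)$, where $x\in\mathcal X$ and $|x-z|_\infty\le h$. Then $\tilde g_i(u)\le0$ for all $i$. By (15), $u\in\mathcal U(z)\cap\mathbb B$, so $I=I(z,u)$ belongs to $\mathcal I$.

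For each $i\in I$, select a private index $l(i)$ and set $w^{l(i)}=w_i(u)$. These indices are distinct. Set all other $w^l$ to zero, and put $\tau_l=\Gamma(w^l)$. All entries are bounded by $15n\cdot6n=M$.

If $i\in I$, privacy gives $E_i=q_i''^Tu$, and (18) holds. If $i\notin I$, then (15) gives $\tilde g_i(u)\le g_i(z,u)+\varepsilon\le-\gamma/2$. Since at most $s$ of the $w^l$ are nonzero,
$$
E_i-q_i''^Tu=\sum_l\phi_{il}\tau_l+15n\Big|w_i(u)-\sum_l\phi_{il}w^l\Big|_1-\Gamma(w_i(u))\le sM+(s+1)M+M .
$$
The last expression equals $180n^2(s+1)$, so (17) shows that (18) holds in this case too. This proves the left inclusion in (7).

We have obtained a local model of radius $h$. Since $4k_1\le\log_2(1/\varepsilon)+O(\log n)$, its number of rows is at most $4nR\log_2(1/\varepsilon)$ plus a constant independent of $\varepsilon$. Proposition 2 gives (8) and (9). ∎
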